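# The number and typical shape of decomposable context-specific models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposable context-specific models are the models of balanced CStrees. We count balanced CStrees on $p$ ordered variables with $q$ states each, for fixed $q\ge2$ and $p\to\infty$, up to a factor $\exp(o(q^p))$, and we describe a uniformly random one. Its non-singleton stages are confined to the last $\log_qp-\log_q\log_qp+O(1)$ variables, and this is sharp. For binary variables, two families of different shape both attain the count to this precision. We determine which shape is typical, and deduce that the typical dimension is $\big(\frac{4+\sqrt3}{8}+o(1)\big)2^p$. Finally, almost no decomposable context-specific model on these variables is represented, in any variable order, by a CStree whose minimal context DAGs are all perfect.

## 1. Introduction

A CStree encodes context-specific independence (CSI) among $X_1,\dots,X_p$ by grouping the vertices of an event tree into stages, each described by a context [DS22]. The CStree of a DAG is balanced exactly when the DAG is perfect [DS23]. This led Alexandr, Duarte and Vill to call the model of a balanced CStree a *decomposable CSmodel* [ADV]. They compared balance with a second candidate definition, that all minimal context DAGs be perfect. We call such CStrees *perfect*. Perfect CStrees are balanced, and the converse holds for $p=3$ but not for $p=4$ [ADV, Theorems 4.5 and 3.2, Example 3.6].

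We ask how common such counterexamples are and, more generally, what a typical balanced CStree looks like. For graphs the answer is classical: almost all chordal graphs are split [BRW85].

Throughout, every variable has $q\ge2$ states, $q$ is fixed, and $p\to\infty$. Unless stated otherwise, the variable order is $1,\dots,p$. Let $B_p$ be the number of balanced CStrees and $S_p$ the number of all CStrees.

**Theorem 1.1.** *We have $B_p=\big((\kappa_q+o(1))\,p\big)^{q^{p-2}}$, where*
$$\kappa_2=\tfrac{1+\sqrt3}{2}\,e^{\sqrt3/2-2},\qquad \kappa_q=e^{1-q}\quad(q\ge3).$$
*In particular, $B_p=S_p^{\,1-1/q+o(1)}$.*

In the next two theorems $\mathcal T$ is a uniformly random balanced CStree, and "w.h.p." means with probability tending to one.

**Theorem 1.2.** *W.h.p., along all but an $o(1)$ fraction of the outcomes, the stages of $X_1,\dots,X_{p-1}$ are singletons. Moreover, $q^{-p}\dim\mathcal M(\mathcal T)$ converges in probability to $(4+\sqrt3)/8$ if $q=2$, and to $(2q-1)/q^2$ if $q\ge3$.*

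**Theorem 1.3.** *Let $h=\log_qp-\log_q\log_qp$. There is a constant $K=K(q)$ such that w.h.p.*

1. *all stages of $X_l$ are singletons for $l\le p-h-K$, and*
2. *every balanced CStree on $\lfloor h-K\rfloor$ variables is the subtree below some vertex of $\mathcal T$.*

**Theorem 1.4.** *The number of perfect CStrees also satisfies the formula in Theorem 1.1. Nevertheless, for some $K=K(q)$ and all large $p$, they form a fraction at most $\exp(-q^p/p^K)$ of the balanced CStrees. The same bound holds, with all variable orders allowed, for the fraction of decomposable CSmodels that are represented by some perfect CStree.*

The binary case of Theorem 1.2 is the most delicate. Consider the trees in which $X_1,\dots,X_{p-2}$ have only singleton stages and $X_{p-1}\perp\!\!\!\perp X_p\mid X_{[p-2]}$. Their number also satisfies the formula in Theorem 1.1, but their typical dimension is about $\frac{2+\sqrt3}{8}2^p$. We rule them out, together with all mixtures of the two shapes, by a comparison at the finer scale $\exp(2^p/p)$.

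The closest previous work concerns a single level. The staging of one variable is a partition of a cube into subcubes, and in an unrestricted CStree the levels are chosen independently. Alon, Balogh and Potapov estimated the number of subcube partitions of $\{0,1\}^n$ up to a factor $\exp(O(2^n))$ [ABP25]. The paper [Sub26a] improves this to $\exp(o(2^n))$, gives $q$-ary estimates, and shows that edges and squares typically cover fractions $\sqrt3-1$ and $2-\sqrt3$ of the binary cube. We claim no novelty for these one-level facts. Our subject is the coupling that balance imposes on all $p$ levels.

A principal tool is the chessboard estimate for reflection positive measures [FILS78]. Reflection positivity also appears in connection with subcube partitions in [Sub26b].

Section 2 restates balance in terms of one DAG per outcome. Section 3 develops estimates valid for all $q$, and Section 4 treats binary variables. The four theorems are proved in Section 5.

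## 2. Preliminaries

**2.1. Notation.** The states are $0,\dots,q-1$. Put $d=p-1$, $Q=\{0,\dots,q-1\}^d$ and $N=q^d$. A *subcube* is obtained by fixing some coordinates, and the other coordinates are *free*. The letter $K$ denotes a constant that depends only on $q$ and may change from line to line. We assume that $p$ is large when necessary.

**2.2. CStrees.** A *CStree* $\mathcal T$ is given by a partition of $\{0,\dots,q-1\}^{l-1}$ into subcubes, the *stages of $X_l$*, for each $l\in[p]$. The edge $v\to va$ of the event tree has label $\theta_{S,a}$, where $S$ is the stage of $v$. The model $\mathcal M(\mathcal T)$ consists of the positive distributions for which the conditional distribution of $X_l$ given $X_{[l-1]}$ is constant on each stage. Its dimension is $q-1$ times the number of stages. For a fixed order, the model determines the tree.

Let $t(v)$ be the sum, over the paths from $v$ to a leaf, of the products of their labels. The tree is *balanced* if
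$$t(va)\,t(wb)=t(vb)\,t(wa)$$
as polynomials, for all states $a,b$ and all $v,w$ in a common stage.

Let $\mathcal J(\mathcal T)$ be the closure, under the CSI axioms of [DS22], of the statements that define the stages. All its statements hold on $\mathcal M(\mathcal T)$. A context $X_C=x_C$ is *minimal* if it is the context of some statement in $\mathcal J(\mathcal T)$ from which absorption can remove no variable. Its *minimal context DAG* has vertex set $[p]\setminus C$. For $j<l$ it contains $j\to l$ unless
$$X_j\perp\!\!\!\perp X_l\mid X_{[l-1]\setminus(C\cup\{j\})},\,X_C=x_C$$
belongs to $\mathcal J(\mathcal T)$.

**2.3. Outcome DAGs.** For $x\in Q$, let $C_l(x)\subseteq[l-1]$ be the set of fixed coordinates of the stage of $x_{[l-1]}$. Let $G_x$ be the DAG on $[p]$ with $\mathrm{pa}(l)=C_l(x)$. Undirected graphs indexed by outcomes were used in [ESB14].

Let $\mathcal G$ be the set of DAGs on $[p]$ with increasing edges that are perfect, meaning that every parent set is a clique. For such a DAG write $F_l=[l-1]\setminus\mathrm{pa}(l)$.

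**Lemma 2.1.** *A CStree is balanced if and only if every $G_x$ is perfect. In that case the set of descendants of $k$ in $G_x$ depends only on the stage of $x_{[k-1]}$.*

*Proof.* Suppose that $j<k$ lie in $C_l(x)$ and $j\notin C_k(x)$. Let $v=x_{[k-1]}$, and obtain $w$ by changing coordinate $j$. Then $v$ and $w$ share a stage. Put $a=x_k$ and take $b\ne a$. The labels of the stage of $x_{[l-1]}$ occur in $t(va)$, but not in $t(vb)$ or $t(wa)$. So the tree is not balanced.

Conversely, let every $G_x$ be perfect. Fix a stage of $X_k$, with set of fixed coordinates $C$, and consider only those $x$ with $x_{[k-1]}$ in this stage. Let $D(x)$ consist of $k$ and its descendants. We show by induction on $l\ge k$ that membership of $l$ in $D(x)$ does not depend on $x$, and that it implies $C_l(x)\subseteq C\cup D(x)$.

This is clear for $l=k$. Suppose that $l$ has a parent $m\in D(x)$. Every other parent is a child or a parent of $m$, so it lies in $C\cup D(x)$. For another point $y$, the stages of $x_{[l-1]}$ and $y_{[l-1]}$ are equal or disjoint. If they are disjoint, then $x_j\ne y_j$ for some $j\in C_l(x)\cap C_l(y)$, and $j\notin C$. In both cases $l$ has a parent in $D(y)$. This completes the induction.

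Write $D$ for the common set. The labels at levels $l\in D\setminus\{k\}$ depend only on the coordinates in $D$. The labels at the other levels $l>k$ do not depend on those coordinates. Hence $t(va)$ is the product of a polynomial depending only on $a$ and one depending only on $v$, which gives balance. ∎

For $i\in[d]$ and $G\in\mathcal G$, put $\pi_i(G)=\{(l,\mathrm{pa}(l)):i\notin\mathrm{pa}(l)\}$.

**Lemma 2.2.** *Balanced CStrees correspond bijectively to the maps $x\mapsto G_x$ from $Q$ to $\mathcal G$ such that $\pi_i(G_x)=\pi_i(G_y)$ whenever $x$ and $y$ differ only in coordinate $i$.*

*Proof.* The condition says that changing a coordinate outside $C_l(x)$ preserves $C_l(x)$. Equivalently, $C_l$ is constant on each subcube $\{y:y_{C_l(x)}=x_{C_l(x)}\}$. This holds exactly when any two of these subcubes are equal or disjoint. Now apply Lemma 2.1. ∎

## 3. Combinatorial estimates for balanced CStrees

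**3.1. The chessboard estimate.** For $g:\mathcal G\to\mathbb R_{\ge0}$, define
$$\|g\|=\Big(\sum_{\mathcal T}\prod_{x\in Q}g(G_x)\Big)^{1/N},$$
where the sum runs over balanced CStrees. Let $\mathbb P_g$ be the probability measure with these weights. We identify a set $E\subseteq\mathcal G$ with its indicator function. Thus $\|\mathcal G\|^N=B_p$, a single DAG has norm $1$, and $\mathbb P=\mathbb P_{\mathcal G}$ is uniform. Each $\mathbb P_g$ is invariant under permuting the states of any variable, so the law of $G_x$ does not depend on $x$.

**Lemma 3.1.**

1. *For all nonnegative functions $g_x$ we have $\sum_{\mathcal T}\prod_xg_x(G_x)\le\prod_x\|g_x\|$. Consequently $\|g+g'\|\le\|g\|+\|g'\|$, and*
$$\mathbb P_E(G_x\in E_x\text{ for all }x\in A)\le\prod_{x\in A}\frac{\|E_x\|}{\|E\|}.$$
2. *Suppose that an event of $\mathbb P_g$-probability $\alpha$ is determined by the DAGs on a slice $\{x_i=a\}$. Then it holds together with its translates to the other $q-1$ slices with probability at least $\alpha^q$. Consequently, for every subcube $W$,*
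$$\mathbb P_g(G_y=G\text{ for all }y\in W)\ge\mathbb P_g(G_x=G)^{|W|}.$$

*Proof.* Fix $i$, and let $\sigma$ record the common value of $\pi_i$ on each line in direction $i$. By Lemma 2.2, the sum in (1) equals $\sum_\sigma\prod_aZ_a(\sigma)$, where $Z_a(\sigma)$ is the weight of the admissible maps on the slice $\{x_i=a\}$ that agree with $\sigma$. Hölder's inequality gives
$$\sum_\sigma\prod_aZ_a(\sigma)\le\prod_a\Big(\sum_\sigma Z_a(\sigma)^q\Big)^{1/q}.$$
Each sum on the right is the original sum with the weights of one slice copied to all slices. Applying this for $i=1,\dots,d$ proves the first inequality. Expanding $\prod_x(g+g')(G_x)$ then gives the triangle inequality.

For (2), take every $g_x=g$, insert the indicator of the event on its slice, and apply the displayed inequality once. The last assertion follows by freeing one coordinate at a time. ∎

**3.2. One level.** Let $Y=\{0,\dots,q-1\}^n$ and $M=q^n$. Call a subcube *small* if its dimension is at most $2$. Let $\Omega_n(A)$ count the partitions of $Y\setminus A$ into small subcubes, and put $\Omega_n=\Omega_n(\emptyset)$. Define $z>0$ and $\beta_n$ by
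$$z+nz^q+\tbinom n2z^{q^2}=1,\qquad \beta_n=-\log z-(1-q^{-1})nz^q-(1-q^{-2})\tbinom n2z^{q^2}.$$
If $q\ge3$, then $nz^q\to1$. If $q=2$, then
$$nz^2\to\alpha_1:=\sqrt3-1,\qquad \tbinom n2z^4\to\alpha_2:=2-\sqrt3.$$
In both cases $\beta_n=\frac1q\log(\kappa_qn)+o(1)$.

For $y\ne y'$, let $\omega(y,y')$ be the sum of $z^{|W|}$ over the small subcubes $W$ containing both points, and put $\omega(y,y)=0$. Extend $\omega$ additively to pairs of sets. Then $\omega(y,y')=O(1/n)$ and $\omega(y,Y)\le q^2$.

We need the one-level count with holes allowed. The lower bound below adapts an integration argument of Csikvári [Csi16]. The upper bound is a comparison with a random greedy process, in the spirit of [Kwa20].

**Lemma 3.2.** *We have $\log\Omega_n\ge M\beta_n$. Uniformly in $A\subseteq Y$,*
$$\log\Omega_n(A)\le M\beta_n+|A|\log z+\omega(A,A)+o(M).$$

*Proof.* Give each singleton weight $\lambda$, and let $Z(\lambda)$ be the weighted number of partitions of $Y$ into small subcubes. Regard a partition as a balanced CStree on $n+1$ variables whose first $n$ variables have only singleton stages. The weighted measure then has the form $\mathbb P_g$.

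Put $u=M^{-1}(\log Z)'$. A given point is a singleton with probability $\lambda u$. The probability that a small subcube $W$ is a cell is $\lambda^{-|W|}$ times the probability that all its points are singletons. By Lemma 3.1(2) it is at least $u^{|W|}$. Hence
$$\lambda u+nu^q+\tbinom n2u^{q^2}\le1.$$
So $u\le z(\lambda)$, the positive root of the corresponding equation. Define $\beta(\lambda)$ from $z(\lambda)$ by the formula for $\beta_n$. Implicit differentiation gives $\beta'(\lambda)=z(\lambda)$. Thus $M^{-1}\log Z-\beta$ is nonincreasing. It tends to $0$ as $\lambda\to\infty$, so it is nonnegative at $\lambda=1$.

For the upper bound let $\varepsilon=1/\log n$. During the time $s\in[0,1]$, place each small subcube $W\subseteq Y\setminus A$ at rate $z^{|W|}(1+\varepsilon-s)^{-|W|}$, provided it misses all subcubes already placed. The probability of ending with a given partition $\Pi$ is an integral over the placement times of its cells. By Jensen's inequality its logarithm is at least
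$$(M-|A|)\Big(\log z-\int_0^1\log(1+\varepsilon-s)\,ds\Big)-\sum_{W\subseteq Y\setminus A}z^{|W|}\int_0^1\frac{(1-s)^{k(W)}}{(1+\varepsilon-s)^{|W|}}\,ds,$$
where $k(W)$ is the number of cells of $\Pi$ meeting $W$.

The first integral is $-1+o(1)$. The second is at most $1$ if $k(W)=|W|$, and at most $\varepsilon^{-q^2}$ otherwise. The subcubes with $k(W)<|W|$ contain two points of one cell, so their total weight is $O(M/n)$. Since the probabilities sum to at most $1$,
$$\log\Omega_n(A)\le-(M-|A|)(\log z+1)+\sum_{W\subseteq Y\setminus A}z^{|W|}+o(M).$$
Because $\sum_{W\ni y}z^{|W|}=1$, the right side equals
$$M\beta_n+|A|\log z+\sum_{W\cap A\ne\emptyset}(|W\cap A|-1)z^{|W|}+o(M).$$
The last sum is at most $\omega(A,A)$. ∎

Since $B_p\ge\Omega_d$, we obtain
$$\|\mathcal G\|\ge e^{\beta_d}\ge d^{1/q}/K.\tag{1}$$

**3.3. All levels.** Let $G\in\mathcal G$. If $l$ has parents, put $k(l)=\max\mathrm{pa}(l)$ and $A_l=\mathrm{pa}(k(l))\setminus\mathrm{pa}(l)$. Otherwise put $k(l)=0$ and $A_l=\emptyset$. In the first case, perfection gives
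$$\mathrm{pa}(l)\sqcup A_l=\{k(l)\}\sqcup\mathrm{pa}(k(l)).\tag{2}$$
Note that $A_l\subseteq F_l$ and $d-|\mathrm{pa}(l)|=|F_l|+p-l$. For $J\subseteq[p]$, define
$$w_J(G)=\sum_{l=1}^p|A_l\setminus J|\;q^{|\mathrm{pa}(l)|-d},\qquad w=w_\emptyset.$$

**Lemma 3.3.** *If $w_J\le\gamma$ on $E\subseteq\mathcal G$, then $\|E\|\le K^{1+|J|}d^\gamma$.*

*Proof.* We encode a tree with all $G_x\in E$ level by level. In each stage $S$ of $X_l$, choose a representative minimizing $|A_l\setminus J|$. Record the set of representatives. At each of them record $l-1-k(l)$, $|A_l\setminus J|$ and $A_l\cap J$. Both numbers are at most $|S|$, so over all levels these data have at most $K^{(1+|J|)N}$ values.

Finally record the sets $A_l\setminus J$ at the representatives. By (2), the record and the earlier levels determine the stages of $X_l$. A stage corresponds to $q^{d-|\mathrm{pa}(l)|}$ points of $Q$. By the choice of representatives, the last sets have total size at most $\sum_xw_J(G_x)\le\gamma N$. They therefore have at most $d^{\gamma N}$ values. ∎

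**Lemma 3.4.** *Let $U=\{l:A_l\not\subseteq J\}$ and $u=|U|$. For $l\in U$,*
$$d-|\mathrm{pa}(l)|\ge|A_l\setminus J|+u-1+|J\setminus(U\cup\mathrm{pa}(l))|.\tag{3}$$
*Hence $w_J\le uq^{-u}\le1/q$. If $J\setminus U$ contains $p$, or contains two nonadjacent vertices, then $w_J\le q^{-2}$.*

*Proof.* Call the vertices $l,k(l),k(k(l)),\dots$ the *chain* of $l$. Iterating (2) partitions the $d-|\mathrm{pa}(l)|$ vertices outside $\mathrm{pa}(l)\cup\{l\}$ into the vertices off the chain and the sets $A_m$ with $m$ on the chain.

Select all of $A_l\setminus J$. For each $m\in U\setminus\{l\}$, select $m$ if it is off the chain, and an element of $A_m\setminus J$ otherwise. The selected vertices are distinct and none lies in $J\setminus U$. This proves (3).

The bounds on $w_J$ follow from $aq^{-a}\le1/q$. Under either extra hypothesis, the last term of (3) is positive. ∎

Call $G\in\mathcal G$ *early* if $[p-2]$ is not a clique. For $q\ge3$, call $G$ *light* if $[d]$ is a clique and $|F_p|=1$. For $q=2$, call it *light* if it is not early and one of the following holds:

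- $d\in\mathrm{pa}(p)$, $F_d=\emptyset$ and $|F_p|\le2$;
- $d\notin\mathrm{pa}(p)$, $|F_d|\le2$ and $|F_p|\le3$.

All other DAGs are *heavy*. There are $O(d^4)$ light DAGs.

**Proposition 3.5.** *We have $\|\mathrm{heavy}\|\le Kd^{7/(8q)}$ and $\|\mathrm{early}\|\le Kd^{3/(4q)}$. In particular, $\mathbb P(G_x\text{ is heavy})=O(d^{-1/(8q)})$.*

*Proof.* Take $J=\emptyset$. For $l\in U$ put $e_l=d-|\mathrm{pa}(l)|-|A_l|$, so that $l$ contributes $|A_l|q^{-|A_l|-e_l}$ to $w$. The preceding proof shows that $e_l\ge\max(u-1,p-l)$. It also shows that if $e_l=p-l$, then $[l-1]$ is a clique and $k(l)=l-1$.

Let $q\ge3$. Then $w\le2/q^2\le3/(4q)$ unless $u=1$, $|A_l|=1$ and $e_l=0$, in which case $G$ is light. Lemma 3.3 gives both bounds.

Let $q=2$. If $u\ge3$, then $w\le3/8$. If $u=1$, then $w\le3/8$ unless $e_l=0$ and $|A_l|\le2$, in which case $G$ is light. If $u=2$ and some $e_l\ge2$, then again $w\le3/8$.

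The remaining case is $U=\{d,p\}$ with $e_d=e_p=1$. Here $G$ is not early, which proves the bound for early DAGs. If some $|A_l|\ge3$, then $w\le7/16$. Otherwise $G$ is light or belongs to the set $E$ of non-early DAGs with
$$\emptyset\ne F_d\subseteq F_p\subseteq[p-2],\qquad |F_p|\le3.$$

We count the trees with all $G_x\in E$. The stages of $X_p$ in the half $x_d=0$ have at most $K^Nd^{N/4}$ choices, by Lemmas 3.3 and 3.4 for $p-1$ variables. The stages of $X_d$ refine them and have at most $K^N$ choices. Each $m$-dimensional stage in the half $x_d=1$ is then determined by one point and $m-1$ further directions. Since $(m-1)2^{-m}\le1/4$, these stages have at most $K^Nd^{N/8}$ choices. Thus $\|E\|\le Kd^{3/8}$.

Lemma 3.1(1) and inequality (1) complete the proof. ∎

## 4. Binary CStrees

In this section $q=2$, $n=p-2$, $Y=\{0,1\}^n$ and $M=2^n$. Subcubes of dimensions one and two are called *edges* and *squares*.

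**4.1. Two partitions and two types.** A point $y\in Y$ has *type I* if $d\in C_p(y0)$, and *type II* otherwise. We define subcube partitions $\Pi,\Pi'$ of $Y$ through their cells at $y$.

- For type I, $\Pi(y)$ and $\Pi'(y)$ are the projections to $Y$ of the $X_p$-stages of $y0$ and $y1$.
- For type II, $\Pi(y)$ is the $X_d$-stage of $y$, and $\Pi'(y)$ is the projection of the common $X_p$-stage of $y0$ and $y1$.

The type is constant on each of these cells; for the stages of $X_d$ this is the last assertion of Lemma 2.1. So $\Pi$ and $\Pi'$ are well defined. Join two points if they share a cell of either partition. We call the connected components *clusters*. Each cluster has a single type.

Call $y$ *light* if $G_{y0}$ and $G_{y1}$ are light. Then $\Pi(y)$ and $\Pi'(y)$ are small, and together with the type they determine both DAGs.

Call $i\in[n]$ *good* if the probability that $y$ is light and $i$ is free in $\Pi(y)$ or $\Pi'(y)$ is at most $8/n$. These probabilities sum to at most $4$, so at least $n/2$ directions are good. Obtain $\Pi_i,\Pi_i'$ by splitting into singletons every cell that has $i$ free or contains a point that is not light. All their cells are small.

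**Lemma 4.1.** *Uniformly over good $i$, w.h.p. this splitting affects only $o(M)$ points. Uniformly over good $i$ and sets $\mathcal B$ of pairs of partitions,*
$$\mathbb P\big((\Pi_i,\Pi_i')\in\mathcal B\big)\le o(1)+e^{o(M)}|\mathcal B|/B_p.$$

*Proof.* Let $D$ be the union of the cells selected for splitting. It contains every point that is not light. Cells of light points have size at most $4$, so Proposition 3.5 gives $\mathbb E|D|=O(Mn^{-1/16})$. Thus w.h.p. $|D|\le Mn^{-1/20}$.

For fixed $s$, there are $O_s(n^{s-1})$ ways to prescribe a cluster of $s$ light points through $y$, together with its cells and its type. This prescribes $2s$ DAGs. By Lemma 3.1 and (1), each choice has probability $O_s(n^{-s})$. So the expected number of clusters consisting of light points is $o(M)$. A cluster of $(\Pi_i,\Pi_i')$ either is such a cluster or meets $D$. Hence w.h.p. $(\Pi_i,\Pi_i')$ has $o(M)$ clusters.

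It remains to count the trees with these two properties and a given pair $(\Pi_i,\Pi_i')$. There are $e^{o(M)}$ choices for $D$ and for the types. These determine the DAGs outside $D\times\{0,1\}$. By Lemma 3.1 there are at most $\|\mathcal G\|^{2|D|}$ completions. This is $e^{o(M)}$, because $\|\mathcal G\|\le Kd^{1/2}$ by Lemmas 3.3 and 3.4. ∎

**4.2. Clusters of two independent partitions.**

**Proposition 4.2.** *Let $\Pi,\Pi'$ be independent uniform partitions of $Y$ into small subcubes. For every $\delta>0$ there are $\gamma,c>0$ such that, for large $n$, the following hold with probability at least $1-e^{-cM}$.*

1. *In each partition, singletons, edges and squares cover fractions of $Y$ within $\delta$ of $0$, $\alpha_1$ and $\alpha_2$, respectively.*
2. *Every union of clusters with at least $\delta M$ points contains at least $\gamma M$ points lying in a square cell, and at least $\gamma M$ points whose two cells are both edges.*
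3. *Fewer than $\delta M$ points lie in clusters of size less than $n^2$.*

*Proof.* Fix $L$. A *route* is a sequence $y_0,W_1,y_1,\dots,W_r,y_r$ with $1\le r\le L$, where $y_{s-1}$ and $y_s$ are antipodal in the small subcube $W_s$, and the $W_s$ with indices of equal parity are disjoint. Its *weight* is $\prod_sz^{|W_s|}$. It *occurs* if $W_s\in\Pi$ for odd $s$ and $W_s\in\Pi'$ for even $s$. Each point is covered by $O_L(1)$ occurring routes.

*Claim.* Fix $\rho,\varepsilon>0$. If a set of routes has total weight at most $\rho M$, then more than $(\rho+\varepsilon)M$ of them occur with probability at most $e^{-cM}$, for some $c>0$.

Suppose that this many occur. Take a small constant $\eta>0$ and choose $t=\lfloor\eta M\rfloor$ occurring routes in succession. If $A$ is the set covered so far, require that the set $R$ covered by the next route misses $A$ and satisfies $\omega(R,A)\le\sqrt\eta$. Since $\omega(Y,A)=O_L(\eta M)$, each step excludes only $O_L(\sqrt\eta M)$ routes. We obtain at least $((\rho+\varepsilon-O_L(\sqrt\eta))M)^t$ sequences.

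By Lemma 3.2, a sequence satisfying these requirements occurs with probability at most the product of its weights times $\exp(4t\sqrt\eta+o(M))$. The expected number of occurring sequences is therefore at most $(\rho Me^{4\sqrt\eta})^te^{o(M)}$. For small $\eta$, Markov's inequality proves the claim.

(1) Routes of length one give the three upper bounds. These imply the lower bounds, because the fractions sum to $1$.

(2) Starting at $y$, move alternately to the antipode in the current cell of $\Pi$ and of $\Pi'$. Stop after $L$ steps, or on using a cell that is a singleton or shares a free direction with an earlier cell. The result is a route: the point $y_{s-1}$ differs from all of $W_1,\dots,W_{s-2}$ in a free coordinate of $W_{s-1}$, so no cell of either partition is repeated.

Call $y$ *bad* if the dimensions of its route do not contain the consecutive block $2,1,1$. The possible routes from $y$ that stop for the second reason have total weight $o(1)$. So the possible routes of bad points have total weight at most
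$$\big((1-\alpha_1^2\alpha_2)^{\lfloor L/3\rfloor}+o(1)\big)M.$$
For large $L$, the claim shows that at most $\delta M/2$ points are bad. The walk stays in its cluster, and each step is a permutation of $Y$. This gives (2) with $\gamma=\delta/(2L)$.

(3) Let $S$ be the union of the clusters of size less than $n^2$. Let $m,m'$ be the numbers of cells of $\Pi,\Pi'$ in $S$. Suppose that $|S|\ge\delta M$. By (2), and by (1) with tolerance $\gamma/20$, we may assume that
$$|S|-m-m'=\sum_{y\in S}\Big(1-\frac1{|\Pi(y)|}-\frac1{|\Pi'(y)|}\Big)\ge\frac{\gamma M}8.\tag{4}$$

A set $A\subseteq Y$ spans at most $|A|\log_2|A|$ edges, by the edge-isoperimetric inequality. If $|A|\le n^2$, it also contains only $O(|A|n^{3/2}\log n)$ pairs at distance two. To see this, count such pairs by a common neighbour. Points with at most $\sqrt n$ neighbours in $A$ contribute at most $|A|n^{3/2}$ pairs. There are at most $\sqrt n|A|$ other points. They send $O(\sqrt n|A|\log n)$ edges to $A$, and each such edge accounts for at most $n$ pairs.

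Hence only $o(Mn)$ edges and $o(Mn^2)$ squares of $Y$ contain two points of one cluster in $S$. Fix a large integer $k$ and colour these clusters at random with $k$ colours. For some colouring, $S$ contains at most $KMn/k$ monochromatic edges and at most $KMn^2/k^3$ monochromatic squares of $Y$.

Now count the pairs satisfying (4). There are $\Omega_n$ choices for $\Pi$, at most $2^M$ for $S$, and at most $k^m$ for the colouring. Next fix the numbers of edges and squares of $\Pi'$ inside and outside $S$, and choose these cells. The cells inside $S$ are monochromatic. By the inequality $\binom Xr\le e^M(X/M)^r$, there are at most $K^Mn^{M/2}k^{-(|S|-m')}$ choices.

By (4) and Lemma 3.2, the total is at most $K^Mk^{-\gamma M/8}\Omega_n^2$, with $K$ independent of $k$. Taking $k$ large proves (3). ∎

**4.3. The early levels.** The two types will be compared at the scale $M/n$. We must show that the first $p-2$ levels are negligible at that scale.

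**Proposition 4.3.** $\mathbb P(G_x\text{ is early})=O(d^{-33/32})$.

*Proof.* By Lemmas 3.1 and 3.3 and inequality (1), requiring $w_J(G_y)\le\gamma$ at a point $y$, with $|J|$ bounded, contributes a factor $O(d^{\gamma-1/2})$ to a probability. These factors multiply over distinct points.

View a stage of $X_l$ with free set $F$ as a subcube of $Q$, of dimension $m=|F|+p-l$. Call it *early* if $l\le p-2$ and $F\ne\emptyset$, so that $m\ge3$. Then $G_x$ is early exactly when $x$ lies in an early stage. Given $x$ and $m$, there are at most $md^{m-2}$ choices of $(l,F)$. By Proposition 3.5, the probability that $x$ lies in an early stage with $m\ge6$ is at most
$$\sum_{m\ge6}md^{m-2}(Kd^{-1/8})^{2^m}=O(d^{-4}).$$

Call an early stage of $X_l$ *initial* if $[l-1]$ is a clique at all its points. Any other early stage meets an early stage of a smaller level. Early stages with $m\le5$ have at most $32$ points and satisfy $l\ge p-4$. So the number of early points is at most a constant times the number of points in early stages that are initial or have $m\ge6$. It remains to treat initial stages $W\ni x$ with $m\le5$.

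Take $J=F\cup\{l,\dots,p\}$. On $W$ we have $U\subseteq\{l+1,\dots,p\}$, so $J\setminus U$ contains two nonadjacent vertices. Thus $w_J\le1/4$ on $W$. Summing over $(l,F)$ gives probability $O(d^{m-2-2^{m-2}})$. This is $O(d^{-2})$ for $m=4,5$, and $O(d^{-1})$ for $m=3$. We must gain a factor $d^{-1/32}$ in the last case.

Here $l=n$, $F=\{j\}$ and $J=\{j,n,d,p\}$. On $W$, each of $F_d$ and $F_p$ contains $j$ or $n$. Therefore level $d$ contributes at most $1/8$ to $w_J$. Let $\Phi=F_p(G_x)$. If $p\in U$, then (3) gives $|A_p\setminus J|\le|\Phi|-u$. So $|\Phi|\ge5$ implies $w_J(G_x)\le7/32$, which is the required gain.

If $|\Phi|\le4$, specify $\Phi$. This costs a factor $O(d^s)$, where $s=|\Phi\setminus J|$, and determines the $X_p$-stage $S$ of $x$. We have $|S\setminus W|=(2^s-1)|S\cap W|$. On $S$, replace $J$ by $J\cup\Phi$, so that $p\notin U$. There are two cases.

*Case $d\in\Phi$.* Then $|S\cap W|\ge4$. The weight is at most $1/8$ on $S\cap W$, and at most $1/4$ on $S\setminus W$ by Lemma 3.4. The exponent improves by at least $\frac12+(2^s-1)-s\ge\frac12$.

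*Case $d\notin\Phi$.* Then $|S\cap W|\ge2$. Since $[d]\setminus\Phi$ is a clique, $U\subseteq\Phi\subseteq[p-2]$ on $S$. The weight is therefore $0$ on $S\cap W$. On $S\setminus W$ it is at most $\sum_{k\in\Phi}2^{-1-(p-k)}\le15/64$. The exponent improves by at least $\frac12+\frac{17}{32}(2^s-1)-s\ge\frac1{32}$. ∎

**4.4. Type II is rare.** A type II cluster can be converted to type I without changing $\Pi$ or $\Pi'$. After the conversion, each non-singleton intersection of two cells offers an extra choice of staging for $X_d$. This decides the competition.

**Proposition 4.4.** *W.h.p. only $o(M)$ points have type II.*

*Proof.* Call a cluster *large* if it has at least $n^2$ points. Let $X$ count the non-singleton sets $\Pi(y)\cap\Pi'(y)$ in large type II clusters.

*Step 1: $\mathbb EX=o(M/n)$.* Let $\mathcal T^-$ be the staging of $X_1,\dots,X_n$, let $\nu$ be its law, and let $H$ be its entropy. Let $D\subseteq Q$ be the set of early points. Given $D$, there are at most $\|\mathcal G\|^{|D|}$ possibilities for $\mathcal T^-$: extend it by $\mathrm{pa}(d)=\mathrm{pa}(p)=\emptyset$ and apply Lemma 3.1. Proposition 4.3 and subadditivity of entropy give
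$$H=O(Md^{-33/32}\log d)=o(M/n).$$

Modify $\mathcal T$ as follows. Split all stages of $X_1,\dots,X_n$ into singletons. On each large type II cluster, let the stages of $X_p$ be $W\times\{0\}$ for $W\in\Pi$ and $W\times\{1\}$ for $W\in\Pi'$. On these clusters, make each set $\Pi(y)\cap\Pi'(y)$ either one stage of $X_d$ or a union of singleton stages.

This gives $2^X$ trees, all with the same pair $(\Pi,\Pi')$. They are balanced by Lemma 2.1, because the new stages of $X_d$ refine both partitions. The original tree is recovered from a new tree, from $\mathcal T^-$, and from the set of converted clusters. There are at most $M/n^2$ large clusters, so
$$\sum_{\mathcal T}2^{X}\nu(\mathcal T^-)\le2^{M/n^2}B_p.$$
Jensen's inequality gives $\mathbb EX\le M/n^2+H/\log2=o(M/n)$.

*Step 2: a lower bound for $\mathbb EX$.* Fix $y$. For $j,j'\ne i$, let $E_{i,j,j'}$ be the event that

- $y$ has type II,
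- $\Pi(y)$ and $\Pi'(y)$ are edges in directions $j$ and $j'$, and
- $y$ is connected to at least $n^2$ points, counting itself, within its slice in direction $i$.

This event is determined by that slice. Put $a_i=\sum_{j,j'}\mathbb P(E_{i,j,j'})$, which does not depend on $y$.

By Lemma 3.1(2), the event and its translate hold together with probability at least $\mathbb P(E_{i,j,j'})^2$. When they do, merge $\Pi(y)$ with its translate and $\Pi'(y)$ with its translate. This only deletes edges into sinks of outcome DAGs, so the tree remains balanced. Afterwards $y$ lies in a large type II cluster, and $\Pi(y)\cap\Pi'(y)$ has two or four points.

The operation is injective for each triple $(i,j,j')$, and each resulting tree arises from at most two triples. Summing over $y$ and using Cauchy–Schwarz,
$$\mathbb EX\ge\frac M8\sum_{i,j,j'}\mathbb P(E_{i,j,j'})^2\ge\frac M{8n^2}\sum_ia_i^2.$$
By Step 1, $\sum_ia_i^2=o(n)$. So some good $i$ has $a_i=o(1)$.

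*Step 3.* Fix this $i$ and $\delta>0$. Since $B_p\ge\Omega_n^2$, Lemma 4.1 shows that $(\Pi_i,\Pi_i')$ satisfies the conclusions of Proposition 4.2 w.h.p., for any fixed tolerance.

The type II points form a union of its clusters. Suppose there are at least $\delta M$ of them. By part (2), at least $\gamma M$ of them have two edge cells. By part (3) with tolerance $\gamma/2$, at least $\gamma M/2$ of these lie in large clusters of $(\Pi_i,\Pi_i')$. Each such point satisfies some $E_{i,j,j'}$. Therefore
$$a_i\ge\tfrac\gamma2\big(\mathbb P(\text{at least }\delta M\text{ points have type II})-o(1)\big),$$
and the probability on the right tends to zero. ∎

## 5. Proofs of the main results

*Proof of Theorem 1.1.* The lower bound is (1).

For $q\ge3$, Lemma 3.1 and Proposition 3.5 give $\|\mathcal G\|\le\Omega_d^{1/N}+Kd^{7/(8q)}$. For $q=2$, apply Lemma 4.1 to the set of all pairs of partitions into small subcubes. This gives $B_p\le e^{o(M)}\Omega_{p-2}^2$. In both cases Lemma 3.2 gives the upper bound.

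The number of stagings of $X_l$ in an unrestricted CStree lies between $\Omega_{l-1}$ and $B_l$. Hence $\log S_p\sim\frac q{q-1}q^{p-2}\log p$, which gives the last assertion. ∎

*Proof of Theorem 1.2.* By Propositions 3.5 and 4.4, w.h.p. all but $o(N)$ points $x$ have a light DAG in which $[d]$ is a clique. This is the first assertion.

The number of stages is $\sum_{x\in Q}\sum_lq^{-|F_l(G_x)|-(p-l)}$, and each $x$ contributes at most $2$. So the first $d$ variables have $(1+o(1))N/(q-1)$ stages in total.

For $q\ge3$, the variable $X_p$ has $(1+o(1))N/q$ stages. For $q=2$, Lemma 4.1 and Propositions 4.2(1) and 4.4 show that it has
$$\big(\tfrac{\alpha_1}2+\tfrac{\alpha_2}4+o(1)\big)N=\big(\tfrac{\sqrt3}4+o(1)\big)N$$
stages. Adding and multiplying by $q-1$ gives the stated dimensions. ∎

Let $\mathcal T_0$ be a balanced CStree on $r$ variables. We say that $\mathcal T$ *contains $\mathcal T_0$ at* $v\in\{0,\dots,q-1\}^{p-r}$ if the subtree below $v$ is a copy of $\mathcal T_0$, it shares no stage with the rest of $\mathcal T$, and the ancestors of $v$ are singleton stages.

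**Proposition 5.1.** *For large $p$, uniformly in $4\le r<p$ and $\mathcal T_0$,*
$$\mathbb P(\mathcal T\text{ contains }\mathcal T_0\text{ nowhere})\le\exp\big(-q^p\,p^{-6q^{r+4}}\big).$$

*Proof.* Let $\mathcal T_*$ be the tree on $r$ variables with one stage per level. Wherever a tree on $r$ variables is contained, the values $\pi_i(G_x)$ for $i\le p-r$ are those of the complete DAG. By Lemma 2.2, exchanging all copies of $\mathcal T_0$ and $\mathcal T_*$ is therefore an involution on balanced CStrees. So we may assume that $\mathcal T_0=\mathcal T_*$.

Let $G^*$ be the DAG with $\mathrm{pa}(l)=[\min(l-1,p-r)]$, and put $E=\mathcal G\setminus\{G^*\}$. A tree avoids $\mathcal T_*$ exactly when every $G_x$ lies in $E$. The probability to be bounded is thus $\|E\|^N/B_p$.

Since $r\ge4$, the DAG $G^*$ is heavy. Hence $\|E\|\ge\|\mathcal G\|-\|\mathrm{heavy}\|$, and Lemma 3.1 gives $\mathbb P_E(G_x\text{ is heavy})=o(1)$. It follows that some light $G$ has $\mathbb P_E(G_x=G)\ge p^{-5}$.

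Partition $Q$ into the subcubes with free set
$$J=\{p-r+1,\dots,d\}\cup F_d(G)\cup F_p(G),\qquad |J|\le r+4.$$
Let $Z$ count those on which $G_x$ is identically $G$. By Lemma 3.1(2),
$$\mathbb E_EZ\ge q^{p-r-5}p^{-5q^{r+4}}.$$
For $i\notin J$ we have $\pi_i(G)=\pi_i(G^*)$. So on any subset of these $Z$ subcubes we may replace $G$ by $G^*$. Both the original tree and the subset can be recovered from the result. Therefore
$$B_p\ge\|E\|^N\,\mathbb E_E2^Z\ge\|E\|^N\,2^{\mathbb E_EZ},$$
which gives the bound. ∎

*Proof of Theorem 1.3.* Let $m\ge2$, and suppose that some $X_l$ with $l\le p-m$ has a non-singleton stage. Then, for some value of the first $p-m-1$ coordinates, all $q^m$ extensions in $Q$ are early. By Lemma 3.1 and Proposition 3.5, this has probability at most
$$q^p\big(O(d^{-1/(4q)})\big)^{q^m}.$$
This tends to zero when $q^m\ge10qp/\log_qp$, which proves (1).

For $r=\lfloor h-K\rfloor$ and $K$ large, the bound in Proposition 5.1 is at most $\exp(-q^{p/2})$. There are only $\exp(O(p\log p))$ choices of $\mathcal T_0$. A union bound proves (2). ∎

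*Proof of Theorem 1.4.* Suppose that $X_1,\dots,X_d$ have only singleton stages. Their joint distribution is then arbitrary, even when $X_p$ is independent of them. So any two vertices of $[d]$ in a minimal context DAG are adjacent, and the tree is perfect. Perfect CStrees are balanced [ADV, Theorem 4.5]. Their number therefore lies between $\Omega_d$ and $B_p$, which proves the first assertion.

For the second we use a tree $\mathcal T_0$ on four variables, modelled on the counterexample of [ADV]. Take
$$C_2=C_3=\{1\},\qquad C_4(x)=\begin{cases}\{1,2\}&\text{if }x_1=0,\\ \{1,3\}&\text{otherwise.}\end{cases}$$
It is balanced by Lemma 2.1. If $\mathcal T$ contains $\mathcal T_0$ at $v$, then by absorption
$$X_{p-2}\perp\!\!\!\perp X_{p-1}\mid X_{p-3},\,X_{[p-4]}=v$$
belongs to $\mathcal J(\mathcal T)$. Absorb further variables for as long as possible. We reach a minimal context $X_C=v_C$ in whose DAG $p-2$ and $p-1$ are nonadjacent.

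Both vertices are parents of $p$ in that DAG. Indeed, each lies in $C_p(x)$ for some $x$ extending $v$. The statement that would remove its edge to $p$ therefore fails whenever distinct stages have distinct conditional distributions. So $\mathcal T$ is not perfect, and Proposition 5.1 with $r=4$ gives the bound for trees.

Finally, there are at least $B_p$ decomposable CSmodels. The number represented by a perfect CStree in some order is at most $p!$ times the number of perfect CStrees in the order $1,\dots,p$. The factor $p!$ is absorbed by increasing $K$. ∎

## References

[ABP25] N. Alon, J. Balogh, V. N. Potapov. Partitioning the hypercube into smaller hypercubes. *Illinois J. Math.* 69 (2025), 109–122.

[ADV] Y. Alexandr, E. Duarte, J. Vill. Decomposable context-specific models. arXiv:2210.11521.

[BRW85] E. A. Bender, L. B. Richmond, N. C. Wormald. Almost all chordal graphs split. *J. Austral. Math. Soc. Ser. A* 38 (1985).

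[Csi16] P. Csikvári. Matchings in vertex-transitive bipartite graphs. *Israel J. Math.* 215 (2016).

[DS22] E. Duarte, L. Solus. Representation of context-specific causal models with observational and interventional data. arXiv:2101.09271.

[DS23] E. Duarte, L. Solus. A new characterization of discrete decomposable graphical models. *Proc. Amer. Math. Soc.* 151 (2023).

[ESB14] A. Edera, Y. Strappa, F. Bromberg. The Grow-Shrink strategy for learning Markov network structures constrained by context-specific independences. *IBERAMIA* 2014.

[FILS78] J. Fröhlich, R. Israel, E. H. Lieb, B. Simon. Phase transitions and reflection positivity I. *Comm. Math. Phys.* 62 (1978).

[Kwa20] M. Kwan. Almost all Steiner triple systems have perfect matchings. *Proc. Lond. Math. Soc.* 121 (2020).

[Sub26a] *On some problems of subcube partitions.* arXiv:2612.06977 (2026).

[Sub26b] *Counting subcube partitions with a bound on the dimension.* arXiv:2612.24354 (2026).
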